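\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xE}{x^{\mathbb{E}}}
\newcommand{\xM}{x^{\mathbb{M}}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title{Informative Path Planning on a Transect:\\ A Short Proof and a Correction of Two Performance Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much does a robot team lose when it plans its paths through a Gaussian field with a memory of only a few columns? Cao, Low, and Dolan (2013) bounded this loss for the entropy and mutual information criteria. Their proof assumes that variance reduction is submodular, although their theorems do not list this hypothesis. Under the same hypothesis, we derive both bounds, with smaller constants, from a single truncation inequality in about one page. We show that the hypothesis cannot simply be dropped: without it, both theorems are false, already on a transect with three rows. Finally, exchanging one lemma makes our proof unconditional, provided the factor $\exp\{-(m+1)^2/(2\ell_1'^2)\}$ in the bounds is replaced by $2\exp\{-(m+1)/(2\ell_1'^2)\}$. Here $m$ is the memory parameter and $\ell_1'$ is the length-scale along the transect. For the entropy criterion, the new exponent is optimal for every $m$.
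\end{abstract}

\noindent{\bf Keywords:} informative path planning, Gaussian process, Markov approximation, partial correlation

\section{Introduction}
Robots that monitor an environmental field can visit only a small part of it, so their paths should be as informative as possible. Exhaustive search takes time exponential in the length of the paths. Dynamic programming takes linear time if the dependence between distant measurements is ignored. This raises the following question:
\begin{quote}
How much information can two distant measurements share once other measurements are known, and what does a planner lose by ignoring it?
\end{quote}

The work of Low, Dolan, and Khosla \cite{LDK} bounded the loss of an entropy-based planner that remembers one column, for weakly correlated fields. Cao, Low, and Dolan \cite{CLD} introduced the planners MEPP$(m)$ and M$^2$IPP$(m)$, whose memory is adjustable. Their main results, Theorems~2 and~4 of \cite{CLD}, give loss bounds that decay like a Gaussian in $m$. The only proof we know is the one in their appendix, which goes through eight lemmas and three corollaries.

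One step of that proof, in their Lemma~7, takes variance reduction to be submodular, on the grounds that this is often so in practice. The property amounts to the absence of suppressor variables \cite{DK}, and it is known to fail for some Gaussian processes \cite{BZC}. That does not decide whether the two theorems hold as printed, because a planner may select the best paths even when it evaluates them inaccurately.

This paper shortens the proof and settles the role of the hypothesis. Its contributions are:
\begin{itemize}
\item Proving both guarantees under the hypothesis used in \cite{CLD}, with the bounds divided by $4$ and by $2$, respectively (Sections~\ref{se:ent} and~\ref{se:mi}). Only two lemmas of a few lines each are needed (Lemmas~\ref{le:a} and~\ref{le:trunc}).
\item Proving both guarantees without that hypothesis, with geometric instead of Gaussian decay in $m$. The argument is the same, with Lemma~\ref{le:b} in place of Lemma~\ref{le:a}.
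\item Showing that the printed statements, read without the hypothesis, are false, and giving explicit conditions under which they remain true (Section~\ref{se:ex}).
\end{itemize}

Several ingredients are borrowed. The comparison of exact and truncated objectives by the chain rule comes from \cite{LDK,CLD}, and Lemma~\ref{le:a} condenses Lemmas~6 and~7 of \cite{CLD}. Truncating conditioning sets goes back to Vecchia \cite{Vec}. Our simplification is to treat every error term of both planners, including those at the ends of the transect, as an instance of one quantity. Lemma~\ref{le:b} uses the exponential weights of Combes and Thomas \cite{CT}. Such weights are usually kept mild enough for the noise to absorb their effect, as in \cite{Bol}. Here Jacobi's triple product permits a rate that does not depend on the noise. Theta products have been applied to shifted Gaussian kernels in interpolation theory \cite{BS}. The geometric rate is suggested by the Rogers--Szeg\H{o} polynomials, which describe a single noise-free row \cite[Section~1.6]{Sim}.

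\section{Background}
\subsection{Transect Sampling Task}
The domain $\D$ is a grid with $n$ columns and $r$ rows, and $c(y)$ denotes the column of a location $y$. A team of $k\le r$ robots samples a set $x_i$ of $k$ locations in each column $i$, leaving the set $u_i$ of the other $r-k$ locations unobserved. Every sequence of choices is feasible. We write $x_{i:j}=x_i\cup\dots\cup x_j$ and $x_{<i}=x_{1:i-1}$, and similarly for $u$. We call $x=x_{1:n}$ a \emph{plan} and put $u=\D\setminus x$. An interval $[i,j]$ of columns is identified with the set of locations in it. The integer $m\ge1$ is fixed.

\subsection{Gaussian Process-Based Anisotropic Field}\label{se:gp}
The measurements $Z_y$, $y\in\D$, are the sum of a Gaussian signal with squared exponential covariance and independent Gaussian noise. Shifting and rescaling them affects neither the planners nor their losses, so we take mean zero and signal variance one. For $y$ in column $i$ and row $a$, and $z$ in column $j$ and row $b$,
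\begin{equation}\label{eq:cov}
\sigma_{yz}=\cov(Z_y,Z_z)=q^{(i-j)^2}p^{(a-b)^2}+\eta\,\delta_{yz},
\qquad q=e^{-1/(2\ell_1'^2)},\quad p=e^{-1/(2\ell_2'^2)} .
\end{equation}
Here $\eta>0$ is the noise-to-signal ratio, and $\ell_1',\ell_2'$ are the length-scales in grid units. Sets of locations stand for their measurements in entropies $H(S|A)$ and mutual informations $I(S;T|A)$. The variance of $Z_y$ given $Z_A$ is $\sigma^2_{y|A}$. Logarithms are natural, and
\[
\xi=q^{(m+1)^2},\qquad L(\zeta)=\log\Big\{1+\frac{\zeta^2}{\eta(1+\eta)}\Big\}.
\]

Of the submodularity assumed in \cite{CLD}, we need only the following instance. For all $y,z$ more than $m$ columns apart and all $A\subseteq\D\setminus\{y,z\}$,
\begin{equation}\tag{S}
\sigma^2_{y|A}-\sigma^2_{y|A\cup\{z\}}\ \le\ \sigma_{yy}-\sigma^2_{y|\{z\}} .
\end{equation}
We treat two cases together:
\begin{center}
\begin{tabular}{lll}
{\bf Case (a):} & (S) is assumed, & $L_d=L(q^{d^2})$;\\[2pt]
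{\bf Case (b):} & (S) is not assumed, & $L_d=L(2q^{d})$.
\end{tabular}
\end{center}
In each case $L_d$ decreases with $d$, and $\Lambda=\sum_{d>m}L_d$ is finite. In case (a), $L_{m+1}=L(\xi)$.

\section{Entropy-Based Path Planning}\label{se:ent}
{\bf Exact and approximate planning.} Let $n>m$, and let $x^*$ maximize $H(x)$. The planner MEPP$(m)$ of \cite{CLD} solves
\[
V_i(x_{i-m:i-1})=\max_{x_i}\big\{H(x_i|x_{i-m:i-1})+V_{i+1}(x_{i-m+1:i})\big\},\qquad V_{n+1}=0,
\]
and then maximizes $H(x_{1:m})+V_{m+1}(x_{1:m})$. Merging the nested maxima shows that its output $\xE$ maximizes
\begin{equation}\label{eq:Ht}
\widetilde H(x)=H(x_{1:m})+\sum_{i=m+1}^n H(x_i|x_{i-m:i-1}).
\end{equation}
The loss bound stated in \cite[Theorem~2]{CLD} is $\epsilon=[k(n-m)]^2L(\xi)$.

\begin{theorem}[Performance Guarantee]\label{th:ent}
In both cases (a) and (b),
\[
H(x^*)-H(\xE)\ \le\ \tfrac14\,k^2(n-m)\,\min\{(n-m)L_{m+1},\,2\Lambda\}.
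\]
In particular, the loss is at most $\epsilon/4$ under (S). Without (S), the same holds after replacing $\xi$ by $2q^{m+1}$ in $\epsilon$.
\end{theorem}

See Appendix~\ref{ap:ent} for the proof. The second term of the minimum shows that the loss grows at most linearly in $n$, whereas $\epsilon$ is quadratic in $n$.

\section{Mutual Information-Based Path Planning}\label{se:mi}
{\bf Exact and approximate planning.} Let $n>2m$, and let $x^\star$ maximize $M(x)=I(x;u)$. The planner M$^2$IPP$(m)$ of \cite{CLD} uses the objective
\begin{equation}\label{eq:Mt}
\begin{split}
\widetilde M(x)={}&I(x_{1:m};u_{1:2m})+\sum_{i=m+1}^{n-m-1}I(x_i;u_{i-m:i+m}|x_{i-m:i-1})\\
&+I(x_{n-m:n};u_{n-2m:n}|x_{n-2m:n-m-1}).
\end{split}
\end{equation}
Each term involves at most $2m+1$ consecutive columns. The planner is the backward recursion that has these terms as rewards and the last $2m$ choices as its state. As before, its output $\xM$ therefore maximizes $\widetilde M$. The loss bound stated in \cite[Theorem~4]{CLD} is
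\[
\varepsilon=k(n-2m)\big[rn+\tfrac12k(n-2m)\big]L(\xi).
\]

\begin{theorem}[Performance Guarantee]\label{th:mi}
In both cases (a) and (b),
\[
M(x^\star)-M(\xM)\ \le\ \tfrac12\,krn\,\min\{(n-2m)L_{m+1},\,2\Lambda\}.
\]
In particular, the loss is at most $\varepsilon/2$ under (S). Without (S), the same holds after replacing $\xi$ by $2q^{m+1}$ in $\varepsilon$.
\end{theorem}

The proof, in Appendix~\ref{ap:mi}, needs no lemma beyond those used for Theorem~\ref{th:ent}.

\section{Counterexamples and Discussion}\label{se:ex}
\subsection{Failure of the Printed Bounds}
Consider three consecutive locations in a row, with $q$ small. The outer two have covariance $q^4$. Given the middle one, their covariance is $q^4-q^2/(1+\eta)$, which is much larger in magnitude. So (S) fails for $m=1$. The next result shows that this effect changes which plans are best.

\begin{theorem}[Lower Bounds]\label{th:low}
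Let $\eta=1$ and $p^2=q^{2m+3}$, and let $q\to0$ on a fixed grid. The following statements hold however the planners break ties.
\begin{enumerate}
\item[(i)] Let $m=1$ and $r=3$, and let $n\ge3$ be odd. Then MEPP$(1)$ with $k=2$ and M$^2$IPP$(1)$ with $k=1$ each lose at least $(n-1)q^4/64-O(q^5)$.
\item[(ii)] Let $m\ge1$, $r=n=m+2$, and $k=m+1$. Then MEPP$(m)$ loses at least $\frac12(q/2)^{2m+2}-O(q^{2m+3})$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{ap:low} for the proof. Both $\epsilon$ and $\varepsilon$ are $O(q^{2(m+1)^2})$, which is $O(q^8)$ in part (i). Hence Theorems~2 and~4 of \cite{CLD} are false without an added hypothesis, and requiring $n$ to be much larger than $r$ does not repair them.

The bounds of case (b) are $O(q^{2m+2})$. Their exponent is thus optimal for MEPP$(m)$ for every $m$, and for M$^2$IPP$(1)$. We do not claim that it is optimal for M$^2$IPP$(m)$ with $m\ge2$. For $m=1$, the order $q^4$ agrees with the earlier bounds of \cite{LDK}.

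\subsection{Conditions under Which the Printed Bounds Survive}
Case (b) recovers the original formulas when the noise is low or the transect is long.

\begin{corollary}\label{co}
Without assuming (S), the two losses are at most $\epsilon$ and $\varepsilon$, respectively, whenever
\[
4\eta(1+\eta)\le\xi^4\qquad\text{or}\qquad n\ge 2m+\frac{1}{L(\xi)}\sum_{d>m}L(2q^d).
\]
\end{corollary}
\begin{proof}
The first condition gives $L(2q^{m+1})\le L(2)\le\log\{1+\xi^4/(\eta(1+\eta))^2\}\le2L(\xi)$. The second gives $\Lambda\le(n-2m)L(\xi)$. Substitute either inequality into case (b) of Theorems~\ref{th:ent} and~\ref{th:mi}.
\end{proof}

For example, the original temperature field in \cite{CLD} has $\ell_1'\approx8$ and $\eta\approx0.023$. There $4\eta(1+\eta)<0.1$, while $\xi^4>0.4$ for all the tested values $m\le4$. The printed bounds are therefore valid for that field.

\section{Conclusion}
The loss of either planner is controlled by a sum of conditional mutual informations between pairs of distant locations. Bounding each term under the submodularity hypothesis of \cite{CLD} gives both of their guarantees with smaller constants. Without the hypothesis, those guarantees can fail, but a geometric bound always holds. The qualitative conclusion of \cite{CLD}, that a longer memory or a weaker correlation along the transect improves the guarantee, thus holds for every field of the form (\ref{eq:cov}).

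\begin{thebibliography}{10}
\bibitem{And} G.~E. Andrews. \emph{The Theory of Partitions}. Addison-Wesley, 1976.
\bibitem{BS} B.~J.~C. Baxter and N.~Sivakumar. On shifted cardinal interpolation by Gaussians and multiquadrics. \emph{J. Approx. Theory}, 87:36--59, 1996.
\bibitem{BZC} I.~Bogunovic, J.~Zhao, and V.~Cevher. Robust maximization of non-submodular objectives. In \emph{Proc. AISTATS}, 2018. arXiv:1802.07073.
\bibitem{Bol} D.~Bolin. Operator-matched spatial regression. arXiv:2609.12094, 2026.
\bibitem{CLD} N.~Cao, K.~H. Low, and J.~M. Dolan. Multi-robot informative path planning for active sensing of environmental phenomena: A tale of two algorithms. In \emph{Proc. AAMAS}, 2013. Version with proofs: arXiv:1302.0723.
\bibitem{CT} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.
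\bibitem{DK} A.~Das and D.~Kempe. Algorithms for subset selection in linear regression. In \emph{Proc. STOC}, 2008.
\bibitem{LDK} K.~H. Low, J.~M. Dolan, and P.~Khosla. Active Markov information-theoretic path planning for robotic environmental sensing. In \emph{Proc. AAMAS}, 2011. arXiv:1101.5632.
\bibitem{Sim} B.~Simon. \emph{Orthogonal Polynomials on the Unit Circle, Part 1}. American Mathematical Society, 2005.
\bibitem{Vec} A.~V. Vecchia. Estimation and model identification for continuous spatial processes. \emph{J. Roy. Statist. Soc. B}, 50:297--312, 1988.
\end{thebibliography}

\appendix
\section{Entropy-Based Path Planning}
\subsection{Three Lemmas}
In the first two lemmas, $y$ and $z$ are $d>m$ columns apart and $A\subseteq\D\setminus\{y,z\}$. Lemma~\ref{le:a} serves case (a) only, and Lemma~\ref{le:b} serves case (b) only.

\begin{lemma}\label{le:a}
Under (S), $I(y;z|A)\le\frac12L(q^{d^2})$.
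\end{lemma}
\begin{proof}
We have
\[
I(y;z|A)=\frac12\log\bigg\{1+\frac{\sigma^2_{y|A}-\sigma^2_{y|A\cup\{z\}}}{\sigma^2_{y|A\cup\{z\}}}\bigg\}.
\]
By (S), the numerator is at most $\sigma_{yz}^2/\sigma_{zz}\le q^{2d^2}/(1+\eta)$. The denominator is at least $\eta$, because the noise at $y$ is independent of the signal and of all other measurements.
\end{proof}

\begin{lemma}\label{le:b}
For every field (\ref{eq:cov}), the correlation $\rho$ of $Z_y$ and $Z_z$ given $Z_A$ satisfies
\[
|\rho|\le\frac{2}{(1+\eta)(q^d+q^{-d})} .
\]
Consequently, $I(y;z|A)\le\frac12L(2q^d)$.
\end{lemma}
\begin{proof}
We first show that, for all real $(b_v)_{v\in\D}$,
\begin{equation}\label{eq:pos}
\sum_{v,v'}b_vb_{v'}\,q^{c(v')-c(v)}\sigma_{vv'}\ \ge\ \eta\sum_v b_v^2 .
\end{equation}
The noise term of (\ref{eq:cov}) contributes exactly the right side. The matrix $(p^{(a-b)^2})_{a,b}$ is positive semidefinite, hence a sum of real matrices $(f_af_b)_{a,b}$. It therefore suffices to show that $Q=\sum_{i,j}g_ig_j\,q^{(i-j)^2-(i-j)}\ge0$ for all real $g_1,\dots,g_n$.

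Jacobi's triple product identity \cite[Theorem~2.8]{And} states that, for $|q|<1$ and $t\ne0$,
\[
\sum_{l\in\mathbb Z}q^{l^2}t^l=\prod_{j\ge1}(1-q^{2j})(1+q^{2j-1}t)(1+q^{2j-1}/t).
\]
Taking $t=w/q$ with $|w|=1$ gives
\[
\Theta(w):=\sum_{l\in\mathbb Z}q^{l^2-l}w^l=(1+w)\prod_{j\ge1}(1-q^{2j})\,|1+q^{2j}w|^2 ,
\]
so $\operatorname{Re}\Theta(w)\ge0$. The real number $Q$ is the average of $\Theta(w)\,|\sum_jg_jw^j|^2$ over the unit circle. Thus $Q\ge0$, which proves (\ref{eq:pos}).

By symmetry, assume that $y$ lies to the left of $z$, and shift the column indices so that $c(y)=0$ and $c(z)=d$. Let $s_y,s_z\le\sqrt{1+\eta}$ be the standard deviations of $Z_y,Z_z$ given $Z_A$. For either choice of sign, let $R=\sum_vh_vZ_v$ be the residual of $Z_y/s_y\pm q^{-d}Z_z/s_z$ after linear regression on $Z_A$. The reweighted sum $R'=\sum_vq^{2c(v)}h_vZ_v$ equals $Z_y/s_y\pm q^{d}Z_z/s_z$ plus a linear combination of $Z_A$, and $R$ is uncorrelated with $Z_A$. Applying (\ref{eq:pos}) with $b_v=q^{c(v)}h_v$, we obtain
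\[
2\pm(q^d+q^{-d})\rho=\cov(R,R')\ \ge\ \eta\,(s_y^{-2}+s_z^{-2})\ \ge\ \frac{2\eta}{1+\eta}.
\]
This is the bound on $|\rho|$. It implies $(1+\eta)|\rho|\le\min\{1,2q^d\}$, and so
\[
I(y;z|A)=\frac12\log\Big\{1+\frac{\rho^2}{1-\rho^2}\Big\}
\le\frac12\log\Big\{1+\frac{4q^{2d}}{(1+\eta)^2-1}\Big\}\le\frac12L(2q^d).\qedhere
\]
\end{proof}

A \emph{window} for column $i$ is an interval $W_i$ that contains every column of the grid within distance $m$ of $i$.

\begin{lemma}[Truncation]\label{le:trunc}
Let $W_i$ be a window for column $i$, and let $B\subseteq\D\setminus x_i$. Then the quantity $\Delta(x_i,B)=H(x_i|B\cap W_i)-H(x_i|B)$ satisfies
\[
0\ \le\ \Delta(x_i,B)\ \le\ \frac k2\sum_{z\in B\setminus W_i}L_{|i-c(z)|}.
\]
\end{lemma}
\begin{proof}
We have $\Delta(x_i,B)=I(x_i;B\setminus W_i\,|\,B\cap W_i)\ge0$. The chain rule, applied in both arguments, writes this as a sum with one term $I(y;z|A_{yz})$ for each $y\in x_i$ and $z\in B\setminus W_i$, where $y,z\notin A_{yz}$. Bound each term by Lemma~\ref{le:a} in case (a) and by Lemma~\ref{le:b} in case (b).
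\end{proof}

\subsection{Proof of Theorem~\ref{th:ent}}\label{ap:ent}
Take $W_i=[i-m,i+m]$. By (\ref{eq:Ht}) and the chain rule, $\widetilde H(x)-H(x)=\sum_i\Delta(x_i,x_{<i})$. There are $n-d$ pairs of columns at distance $d$, so Lemma~\ref{le:trunc} gives, for every plan $x$,
\[
0\le\widetilde H(x)-H(x)\le E:=\frac{k^2}{2}\sum_{d=m+1}^{n-1}(n-d)L_d .
\]
Hence $H(x^*)\le\widetilde H(x^*)\le\widetilde H(\xE)\le H(\xE)+E$. The sum in $E$ is at most $\frac12(n-m)^2L_{m+1}$, and also at most $(n-m)\Lambda$. \qed

\section{Mutual Information-Based Path Planning}
\subsection{Proof of Theorem~\ref{th:mi}}\label{ap:mi}
Take $W_i=[1,2m]$ for $i\le m$, $W_i=[n-2m,n]$ for $i\ge n-m$, and $W_i=[i-m,i+m]$ otherwise. Applying the chain rule to $M$, and to the first and last terms of (\ref{eq:Mt}), gives
\begin{equation}\label{eq:win}
M(x)=\sum_{i=1}^nI(x_i;u\,|\,x_{<i}),\qquad
\widetilde M(x)=\sum_{i=1}^nI(x_i;u\cap W_i\,|\,x_{<i}\cap W_i).
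\end{equation}
Writing each term as a difference of two conditional entropies of $x_i$, we find
\[
M(x)-\widetilde M(x)=\sum_i\big[\Delta(x_i,x_{<i}\cup u)-\Delta(x_i,x_{<i})\big].
\]
Since $\widetilde M(x^\star)\le\widetilde M(\xM)$ and $\Delta\ge0$, Lemma~\ref{le:trunc} yields
\begin{align*}
M(x^\star)-M(\xM)&\le\sum_i\big[\Delta(x^\star_i,x^\star_{<i}\cup u^\star)+\Delta(\xM_i,\xM_{<i})\big]\\
&\le\frac k2\big[(r+k)F_-+(r-k)F_+\big].
\end{align*}
Here $F_-$ and $F_+$ are the sums of $L_{|i-j|}$ over the pairs of columns $(i,j)$ with $j$ to the left and to the right of $W_i$, respectively.

The pairs in $F_-$ are those with $i-j>m$ and $j<n-2m$. The pairs in $F_+$ are those with $j-i>m$ and $j>2m$. Reversing the order of the columns maps the first set into the second, so $F_-\le F_+$. The loss is therefore at most $\frac12kr(F_-+F_+)$. Each $W_i$ omits at most $n-2m$ columns, with at most two at each distance $d>m$ from $i$. Hence $F_-+F_+\le n\min\{(n-2m)L_{m+1},2\Lambda\}$. \qed

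\section{Counterexamples}\label{ap:low}
{\bf Notations.} Implied constants depend only on the grid. With $\eta=1$, the covariance matrix of a set $S$ is $2(\mathrm{Id}+G_S)$, where $G_S$ has zero diagonal and off-diagonal entries $\frac12q^{(i-j)^2}p^{(a-b)^2}=O(q)$. For small $q$,
\begin{equation}\label{eq:walk}
2H(S)=|S|\log(4\pi e)+\sum_{l\ge2}\frac{(-1)^{l+1}}{l}\operatorname{tr}G_S^{\,l}.
\end{equation}
The series is an absolutely convergent sum over closed walks in $S$ with a marked starting point. Walks of length at least $l$ contribute $O(q^l)$ in total.

A closed walk that changes row does so at least twice. Such walks therefore contribute $-p^2/4$ for each vertically adjacent pair in $S$, plus $O(qp^2)$.

Now consider a closed walk within one row whose extreme locations are $d$ columns apart. Its squared step lengths sum to at least $2d$, with equality only if it goes once out and back in unit steps. For given extremes, and provided the locations between them belong to $S$, there are $2d$ such walks. Together they contribute $-(q/2)^{2d}$.

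\subsection{Proof of Theorem~\ref{th:low}(i)}
Here $p^2=q^5$. Define three kinds of \emph{patterns}, with the following weights:
\begin{center}
\begin{tabular}{ll}
two horizontally adjacent locations: & $\alpha=q^2/4+q^4/32$;\\
three consecutive locations in a row (a \emph{triple}): & $\beta=q^4/16$;\\
two vertically adjacent locations: & $\gamma=q^5/4$.
\end{tabular}
\end{center}
Within a row, the only closed walks that are not $O(q^6)$ consist of two or four unit steps. Thus (\ref{eq:walk}) becomes
\begin{equation}\label{eq:pat}
2H(S)=|S|\log(4\pi e)-(\text{total weight of the patterns contained in }S)+O(q^6).
\end{equation}
Note that $\alpha\gg\beta\gg\gamma\gg q^6$ as $q\to0$.

\medskip\noindent{\bf Entropy ($k=2$).} Let $a_i\in\{1,2,3\}$ be the unobserved row in column $i$. The plan contains $n-1+\#\{i:a_i=a_{i+1}\}$ horizontal pairs and $\#\{i:a_i\ne2\}$ vertical pairs. Since
\[
\widetilde H(x)=\sum_{i=1}^{n-1}H(x_{i:i+1})-\sum_{i=2}^{n-1}H(x_i),
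\]
the expansion of $2\widetilde H(x)$ is (\ref{eq:pat}) with the triples left out. For small $q$, every maximizer of $\widetilde H$ therefore has $a_i\ne a_{i+1}$ for all $i$ and, subject to this, as many entries $2$ as possible. As $n$ is odd, this forces
\begin{equation}\label{eq:bad}
a_i=2\ \text{ for odd } i,\qquad a_i\ne2\ \text{ for even } i.
\end{equation}
Such a plan contains a triple in $[j,j+2]$ for each of the $(n-1)/2$ odd values $j\le n-2$. The cyclic plan $a=(1,2,3,1,2,3,\dots)$ has the same number of horizontal pairs and no triple. By (\ref{eq:pat}), its entropy is larger by at least $(n-1)\beta/4-O(q^5)$.

\medskip\noindent{\bf Mutual information ($k=1$).} Now let $a_i$ be the sampled row in column $i$. By (\ref{eq:pat}) and inclusion--exclusion, $2I(S;T|A)$ equals, up to $O(q^6)$, the total weight of the patterns in $S\cup T\cup A$ that meet both $S$ and $T$. Call a pattern \emph{mixed} if it meets both $x$ and $u$. Then $2M(x)$ counts all mixed patterns. By (\ref{eq:win}), $2\widetilde M(x)$ counts a mixed pattern exactly when it lies in $W_i$, where $x_i$ is its rightmost sampled location.

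In particular, $2\widetilde M(x)$ counts all $2\,\#\{i:a_i\ne a_{i+1}\}$ mixed horizontal pairs and all $n+\#\{i:a_i=2\}$ mixed vertical pairs. For small $q$, every maximizer thus has $a_i\ne a_{i+1}$ for all $i$. For every such plan, exactly $n-1$ triples are counted: for each $i\ge2$, the triple formed by row $a_i$ of $W_i$. The vertical pairs therefore decide among these plans, and they force (\ref{eq:bad}).

When consecutive entries differ, the number of mixed triples in $[j,j+2]$ is $|\{a_j,a_{j+1},a_{j+2}\}|$. This is always $3$ for the cyclic plan, but it is $2$ for odd $j$ under (\ref{eq:bad}). The loss is again at least $(n-1)\beta/4-O(q^5)$. \qed

\subsection{Proof of Theorem~\ref{th:low}(ii)}
Each column $i$ has one unobserved location, which we call a \emph{hole}. Let $a_i$ be its row. Since $\widetilde H(x)=H(x_{1:n-1})+H(x_{2:n})-H(x_{2:n-1})$, the expansion of $2\widetilde H(x)$ is (\ref{eq:walk}) without the walks that visit both end columns. In both expansions, the walks that change row contribute a constant independent of the plan, plus
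\begin{equation}\label{eq:vert}
-\tfrac14\,q^{2m+3}\,\#\big\{i:a_i\in\{1,r\}\big\}+O(q^{2m+4}).
\end{equation}

By inclusion--exclusion, the walks within a given row that avoid its holes contribute $\sum_B(-1)^{|B|}\Phi(B)$. Here $B$ ranges over the sets of holes in that row, and $\Phi(B)$ is the contribution of the walks in the complete row that visit all of $B$. Summed over the rows, the terms with $|B|\le1$ do not depend on the plan. If the extreme members of $B$ are $d\ge1$ columns apart, then
\[
\Phi(B)=-(q/2)^{2d}+O(q^{2d+1}).
\]
The same statements hold for $2\widetilde H$, except that $\Phi(B)=0$ when $d=m+1$.

Suppose that the smallest distance between two holes in a common row is $d\le m$. Sets of three or more holes in a row have extremes farther apart than $d$. So the plan incurs a penalty of order $q^{2d}$ in $2\widetilde H$, which outweighs (\ref{eq:vert}). For small $q$, the $a_i$ of any maximizer of $\widetilde H$ are therefore distinct, except that $a_1=a_n$ is possible. Among such plans, only (\ref{eq:vert}) varies.

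If all $a_i$ are distinct, the count in (\ref{eq:vert}) is $2$. It can be lowered to $1$ by taking $a_1=a_n=2$ and using each other row except $r$ once. Hence every maximizer has $a_1=a_n$. In $2H$, these two holes contribute $-(q/2)^{2m+2}+O(q^{2m+3})$, a penalty that a plan with distinct $a_i$ avoids. Dividing by $2$ gives the stated loss. \qed

\end{document}
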